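# A short proof of near-perfect classification for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Delaigle and Hall (2012) on the optimality of the centroid classifier for Gaussian functional data. The Cauchy–Schwarz inequality that limits the performance of linear classifiers also says that a certain rank-one reduction of the covariance is again a covariance. A data function can therefore be simulated from a single normal variable, by adding noise that is unrelated to the class, and no classifier can outperform the best rule based on that variable. This replaces the Cameron–Martin formula, or the passage to the limit in finite-dimensional likelihood ratios, on which earlier proofs rely. The argument covers all prior probabilities and needs no continuity assumptions.

**Keywords:** Bayes classifier, centroid classifier, comparison of experiments, error rate, Gaussian process, projection.

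## 1 Introduction

We present an elementary proof of the main result of Delaigle and Hall (2012), their Theorem 2.1 (Theorem 1 in the journal version). It concerns two Gaussian populations of functions with a common covariance $K$, and means $0$ and $\mu$. If $\Delta$ denotes the Mahalanobis distance between the means, then classifiers based on one projection can bring the error rate arbitrarily close to $1-\Phi(\Delta/2)$. For equal priors no classifier does better. For functional data $\Delta$ can be infinite, and classification is then asymptotically perfect.

The assertions about projections are straightforward. The substance of the theorem is the comparison with all other classifiers, which may be nonlinear and may use infinitely many principal component scores. The usual approach is to extract from the data function $X$ a scalar statistic, the likelihood ratio, that retains all the information about the class. In general that statistic exists only as a stochastic limit, which has to be constructed and then shown to lose nothing.

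We go in the opposite direction, and build the function from a scalar. When $\Delta<\infty$, put $h=\mu/\Delta$. The statement that no projection separates the means by more than $\Delta$ standard deviations is the statement that $K(u,v)-h(u)h(v)$ is nonnegative definite. This kernel is therefore the covariance of a centred Gaussian function $W$. It follows that $X$ has the distribution of $Sh+W$, where $S$ is independent of $W$ and is $\mathrm N(0,1)$ in one population and $\mathrm N(\Delta,1)$ in the other. Anyone who observes $S$ can thus imitate any classifier of $X$, and the problem becomes univariate.

Earlier work on the problem includes that of Parzen (1961), who expressed the likelihood ratio through reproducing kernels; Rao and Varadarajan (1963) and Baíllo et al. (2011), who studied discrimination between Gaussian processes; Cuesta-Albertos and Dutta (2016) and Dai et al. (2017), who obtained perfect classification from differences in covariance; and Vidal (2026), who related singularity to fourth-order moments. Closest to this paper are Berrendero et al. (2018), who deduced the Delaigle–Hall theorem, and the optimal error for general priors, from Parzen's result; and Kraus and Stefanucci (2019), who treated projections by the Cauchy–Schwarz inequality. Our treatment of projections follows theirs and that of Delaigle and Hall.

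The ideas behind the remaining step are also classical. Comparing experiments by simulating one from the other is due to Blackwell (1953), and Hansen and Torgersen (1974) characterised this comparison, for finite-dimensional normal linear models, by a nonnegative definiteness condition. Anderson (1955) realised a difference of covariances as independent Gaussian noise, and splitting a one-dimensional component from a Gaussian measure is a familiar device (see Bogachev, 1998). Our contribution is the proof obtained by combining these ideas, in which the bound for projections itself yields the bound for all classifiers. The error formulae are not new.

## 2 Model, theory and method of proof

### 2.1 Model

Let $X$ be a random element of $L_2=L_2(\mathcal I)$, where $\mathcal I$ is a compact interval, and write $\langle x,\psi\rangle=\int_{\mathcal I}x\psi$. The function $X$ comes from population $\Pi_0$ with probability $\pi\in(0,1)$, and otherwise from $\Pi_1$. Let $P_k$ and $E_k$ denote its distribution, and expectation, under $\Pi_k$. We use the assumption of Delaigle and Hall:

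$$
\begin{gathered}
E_0(X)=0,\quad E_1(X)=\mu,\quad\text{and both populations have the same}\\
\text{bounded, strictly positive definite covariance }K.
\end{gathered}\tag{2.1}
$$

We exclude the trivial case $\mu=0$. The operator $K$ has an orthonormal basis of eigenfunctions $\phi_j$, with eigenvalues $\theta_j>0$ satisfying $\sum_j\theta_j<\infty$. Put $\mu_j=\langle\mu,\phi_j\rangle$ and

$$
\psi^{(r)}=\sum_{j=1}^r\theta_j^{-1}\mu_j\phi_j,\qquad
\Delta_r=\Big(\sum_{j=1}^r\theta_j^{-1}\mu_j^2\Big)^{1/2},\qquad
\Delta=\Delta_\infty\in(0,\infty].
$$

We always take $r$ so large that $\Delta_r>0$. The function $\psi^{(\infty)}$ exists in $L_2$ exactly when $\sum_j\theta_j^{-2}\mu_j^2<\infty$.

A classifier is a measurable map $\mathcal C:L_2\to[0,1]$, where $\mathcal C(x)$ is the probability of assigning $x$ to $\Pi_1$. It may depend on $\mu$, $K$ and $\pi$, which corresponds to having infinite training samples. Its error rate is

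$$
\mathrm{err}(\mathcal C)=\pi\,E_0\{\mathcal C(X)\}+(1-\pi)\,E_1\{1-\mathcal C(X)\}.
$$

A random function is Gaussian if all its projections are normal, possibly with zero variance. We use two basic facts, whose proofs are recalled in section A.2.

**(F1)** The distribution of a random element $X$ of $L_2$ is determined by the distributions of the projections $\langle X,\psi\rangle$, $\psi\in L_2$.

**(F2)** Every self-adjoint, nonnegative definite operator on $L_2$ with finite trace is the covariance of a centred Gaussian random element of $L_2$.

### 2.2 Centroid classifier

Given a nonzero $\psi\in L_2$, put $\nu=\langle\mu,\psi\rangle$ and $\sigma^2=\langle K\psi,\psi\rangle>0$. Let $c=\log\{(1-\pi)/\pi\}$. The centroid classifier, and its version for known $\pi$, are based respectively on

$$
T^0(X)=(\langle X,\psi\rangle-\nu)^2-\langle X,\psi\rangle^2,\qquad
T^\pi(X)=T^0(X)-2c\sigma^2.
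$$

Each chooses $\Pi_0$ when its statistic is positive and $\Pi_1$ when it is negative. Ties are settled by a fair coin.

Our benchmark is the problem of classifying a scalar that is $\mathrm N(kd,1)$ under $\Pi_k$, where $d\ge0$. Let $f$ and $\Phi$ be the standard normal density and distribution function. A rule $g:\mathbb R\to[0,1]$ has error rate

$$
\begin{aligned}
&\int\big[\pi f(s)\,g(s)+(1-\pi)f(s-d)\{1-g(s)\}\big]\,ds\\
&\qquad\ge\int\min\{\pi f(s),\,(1-\pi)f(s-d)\}\,ds\equiv e_\pi(d).
\end{aligned}\tag{2.2}
$$

The difference $\pi f(s)-(1-\pi)f(s-d)$ has the sign of $(s-d)^2-s^2-2c$. Hence equality holds in (2.2) if $g=0$ where this expression is positive and $g=1$ where it is negative. For $d>0$ this gives

$$
e_\pi(d)=\pi\,\Phi\Big(-\frac d2+\frac cd\Big)+(1-\pi)\,\Phi\Big(-\frac d2-\frac cd\Big).\tag{2.3}
$$

With the definition $e_\pi(\infty)=0$, the function $e_\pi$ is continuous on $(0,\infty]$.

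We can now state the theorem and its non-Gaussian companion. Both are proved in section A.1.

**Theorem 2.1.** *Suppose that (2.1) holds and that both populations are Gaussian. Then, for every $\pi$:*

*(a) The classifier $T^0$ has error rate $1-\Phi(|\nu|/2\sigma)$.*

*(b) The infimum of this error rate over $\psi$ is $\mathrm{err}_0=1-\Phi(\Delta/2)$. It is the limit of the error rates along the sequence $\psi^{(r)}$, and it is attained at $\psi^{(\infty)}$ if $\sum_j\theta_j^{-2}\mu_j^2<\infty$.*

*(c) If $\Delta=\infty$ then $\mathrm{err}_0=0$, so that classification is asymptotically perfect.*

*(d) The least error rate among all classifiers is $e_\pi(\Delta)$, and the likelihood ratio test attains it. It is the limit of the error rates of $T^\pi$ along $\psi^{(r)}$, and it is attained by $T^\pi$ at $\psi^{(\infty)}$ if $\sum_j\theta_j^{-2}\mu_j^2<\infty$. It equals $\mathrm{err}_0$ if $\Delta=\infty$ or $\pi=\frac12$.*

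**Theorem 2.2.** *Suppose only that (2.1) holds, and put $R=\langle X-E_kX,\psi\rangle/\sigma$ under $\Pi_k$.*

*(a) If $\nu>0$ and ties have probability zero, then $T^0$ has error rate $\pi P_0(R>\nu/2\sigma)+(1-\pi)P_1(R<-\nu/2\sigma)$.*

*(b) With or without ties, the error rate of $T^0$ at $\psi^{(r)}$ is at most $4/\Delta_r^2$. In particular, it tends to zero if $\Delta=\infty$.*

**Remark 1.** Theorem 2.1 makes three points in the original statement precise. First, the formula in (a) needs $|\nu|$, since $\psi$ and $-\psi$ give the same classifier. Secondly, Delaigle and Hall write the adjustment for known $\pi$ as $-2c$, which agrees with ours when $\psi$ is scaled so that $\sigma=1$.

Thirdly, in the clause of their part (d) where $T^0$ is replaced by its version for known $\pi$, the symbol $\mathrm{err}_0$ must be read as the minimum error of that version, namely $e_\pi(\Delta)$. It cannot keep the value in (b). For example, if $\mu=\theta_1^{1/2}\phi_1$ and $\pi=0.9$, then $1-\Phi(\Delta/2)>0.3$, whereas always choosing $\Pi_0$ has error rate $0.1$.

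Our part (d) also covers the case $\Delta<\infty=\sum_j\theta_j^{-2}\mu_j^2$, which the original part (d) omits.

### 2.3 Comparison with earlier proofs

The proofs differ in how they establish (d). Delaigle and Hall take $\pi=\frac12$, pass to the sequence of principal component scores, and use a limit of finite-dimensional likelihood ratios. They take the existence of that limit, and the optimality of the resulting test, as known. These properties can be supplied by martingale convergence or by the theorem of Kakutani (1948).

Berrendero et al. (2018), working with continuous paths and covariances, invoke Theorem 7A of Parzen (1961). That is a general Cameron–Martin theorem, giving $dP_1/dP_0$ when $\Delta<\infty$ and singularity otherwise, and so it contains the difficult part of the problem. Kraus and Stefanucci (2019) refer to Berrendero et al. for this step.

We know of two economical ways to make such arguments self-contained. One constructs $\sum_j\theta_j^{-1}\mu_j\langle X,\phi_j\rangle$ as a stochastic limit, finds its joint distribution with $X$, and verifies that it is sufficient or that it gives the density. The other solves the $r$-variate problem, and then shows that an arbitrary classifier can be approximated using finitely many scores, as in the martingale argument of Biau et al. (2005). In both, this work is additional to the analysis of projections.

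The proof below replaces that work by the addition of two variances, at (A.2). It constructs no limiting statistic, computes no density in more than one dimension, and approximates no classifier. Its infinite-dimensional inputs, (F1) and (F2), say only that a mean and a covariance specify one Gaussian distribution. The model already presupposes this.

## 3 Further theoretical properties

The two complements in this section are not needed for Theorem 2.1. They are known consequences of Cameron–Martin theory, and are derived without it in section A.1.

### 3.1 Explicit form of the optimal test

The log likelihood ratio of the first $r$ scores is $L_r=\langle X,\psi^{(r)}\rangle-\frac12\Delta_r^2$. The next result confirms that the particular limiting test written down by Delaigle and Hall is well defined and optimal.

**Theorem 3.1.** *Under the conditions of Theorem 2.1, $L=\lim_rL_r$ exists in $[-\infty,\infty]$ almost surely in both populations. The rule that chooses $\Pi_1$ exactly when $L+c>0$ has error rate $e_\pi(\Delta)$.*

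### 3.2 Classification without a principal component expansion

Eigenfunctions serve only to evaluate $\Delta$. Let $X$ now be a Gaussian process on an arbitrary set $\mathcal T$, with mean $k\mu$ under $\Pi_k$, where $\mu\ne0$. The common covariance $K$ may be singular or unbounded. Classifiers are measurable for the product $\sigma$-field of $\mathbb R^{\mathcal T}$, and so may use point values of $X$. Letting $\ell$ range over finite sums $\ell(x)=\sum_ia_ix(t_i)$, define

$$
\Delta=\sup\{|\ell(\mu)|:\ \mathrm{var}_0\,\ell(X)\le1\}\in(0,\infty].
$$

**Theorem 3.2.** *In this setting the least error rate among all classifiers is again $e_\pi(\Delta)$.*

## 4 Conclusion

The optimality of the centroid classifier rests on one inequality, $\langle\mu,\psi\rangle^2\le\Delta^2\langle K\psi,\psi\rangle$, read in two ways. As a statement about $\psi$, it bounds the performance of projections. As a statement about $K$, it shows that the data function is a noisy version of one normal variable, and so bounds the performance of every classifier. Perfect classification occurs exactly when the inequality holds with no finite constant in place of $\Delta^2$.

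## A Appendix: Theoretical details

### A.1 Proofs

**Proof of Theorem 2.1.** (a). Changing the sign of $\psi$ if necessary, assume that $d=\nu/\sigma\ge0$. Under $\Pi_k$ the variable $U=\langle X,\psi\rangle/\sigma$ is $\mathrm N(kd,1)$, and

$$
T^0/\sigma^2=(U-d)^2-U^2,\qquad T^\pi/\sigma^2=(U-d)^2-U^2-2c.
$$

If $d>0$ then $T^0$ errs when $U$ falls on the wrong side of $d/2$, which has probability $1-\Phi(d/2)$ in each population. If $d=0$ the coin gives the same value. This proves (a). Note too that $T^\pi$ gives equality in (2.2), and so has error rate $e_\pi(d)$.

(b)–(c). Put $b_j=\langle\psi,\phi_j\rangle$. By the Cauchy–Schwarz inequality,

$$
\nu^2=\Big(\sum_j\theta_j^{-1/2}\mu_j\cdot\theta_j^{1/2}b_j\Big)^2\le\Delta^2\sum_j\theta_jb_j^2=\Delta^2\sigma^2,\tag{A.1}
$$

so $d\le\Delta$. For $\psi=\psi^{(r)}$ we have $\nu=\sigma^2=\Delta_r^2$, and hence $d=\Delta_r$. This includes $r=\infty$ when $\psi^{(\infty)}\in L_2$. Since $\Delta_r\to\Delta$, parts (b) and (c) follow from (a).

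(d). By the above, $T^\pi$ has error rate $e_\pi(\Delta_r)$ at $\psi^{(r)}$, including $r=\infty$ when $\psi^{(\infty)}\in L_2$, and $e_\pi(\Delta_r)\to e_\pi(\Delta)$. We show that every classifier $\mathcal C$ has error rate at least $e_\pi(\Delta)$.

This is trivial if $\Delta=\infty$. Otherwise put $h=\mu/\Delta$, and define the self-adjoint operator $A$ by $A\psi=K\psi-\langle h,\psi\rangle h$. By (A.1),

$$
0\le\langle A\psi,\psi\rangle=\sigma^2-\nu^2/\Delta^2\le\langle K\psi,\psi\rangle,
$$

so $A$ is nonnegative definite with finite trace. By (F2) there is a centred Gaussian $W$ with covariance $A$. Let $S_k$ be $\mathrm N(k\Delta,1)$ and independent of $W$. For each $\psi$, the projection $\langle S_kh+W,\psi\rangle$ is normal with mean $k\nu$ and variance

$$
\nu^2/\Delta^2+(\sigma^2-\nu^2/\Delta^2)=\sigma^2.\tag{A.2}
$$

By (F1), $S_kh+W$ therefore has distribution $P_k$. Define $g(s)=E\{\mathcal C(sh+W)\}\in[0,1]$, which does not depend on $k$. By Fubini's theorem, $E_k\{\mathcal C(X)\}=E\{g(S_k)\}$ for $k=0,1$. Thus $\mathrm{err}(\mathcal C)$ is the left-hand side of (2.2) with $d=\Delta$, and is at least $e_\pi(\Delta)$.

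The infimum of all error rates is therefore $e_\pi(\Delta)$. It equals $\mathrm{err}_0$ when $\Delta=\infty$, both being zero, and when $\pi=\frac12$, by (2.3).

Finally, the likelihood ratio test by definition chooses $\Pi_1$ when $(1-\pi)p_1>\pi p_0$, where $p_k$ is the density of $P_k$ with respect to $P_0+P_1$. As in (2.2), it minimises pointwise the integrand $\pi p_0\,\mathcal C+(1-\pi)p_1(1-\mathcal C)$ of the error rate, and so attains the infimum. □

**Proof of Theorem 2.2.** We have $T^0=\nu^2-2\nu\sigma R$ under $\Pi_0$ and $T^0=-\nu^2-2\nu\sigma R$ under $\Pi_1$, which gives (a). In either population $R$ has zero mean and unit variance, and an error or a tie requires $|R|\ge\nu/2\sigma$. By Chebyshev's inequality this has probability at most $4\sigma^2/\nu^2$, which equals $4/\Delta_r^2$ at $\psi^{(r)}$. □

**Proof of Theorem 3.1.** Under $\Pi_k$ the scores $\langle X,\phi_j\rangle$ are independent and $\mathrm N(k\mu_j,\theta_j)$. Hence the sequence $(L_r)$ has the distribution of the sequence $\{B(\Delta_r^2)+(k-\frac12)\Delta_r^2\}$, where $B$ is standard Brownian motion.

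If $\Delta<\infty$, continuity of $B$ shows that $L_r$ converges almost surely to a nondegenerate normal variable. If $\Delta=\infty$, the strong law $B(t)/t\to0$ shows that $L=-\infty$ almost surely under $\Pi_0$, and $L=\infty$ under $\Pi_1$. In every case $L+c\ne0$ almost surely.

At $\psi^{(r)}$ we have $T^\pi=-2\Delta_r^2(L_r+c)$, so the decisions of $T^\pi$ converge almost surely to that of the stated rule. By bounded convergence, its error rate is $\lim_re_\pi(\Delta_r)=e_\pi(\Delta)$. □

**Proof of Theorem 3.2.** Put $\nu=\ell(\mu)$ and $\sigma^2=\mathrm{var}_0\,\ell(X)$. If some $\ell$ has $\sigma=0$ and $\nu\ne0$, then $\Delta=\infty$ and $\ell(X)$ reveals the class without error. Otherwise $\Delta$ is the supremum of $|\nu|/\sigma$ over those $\ell$ with $\sigma>0$. The rules $T^\pi$ based on these $\ell(X)$ have error rates $e_\pi(|\nu|/\sigma)$, which come arbitrarily close to $e_\pi(\Delta)$.

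For the lower bound, suppose that $\Delta<\infty$ and put $h=\mu/\Delta$. The inequality $\nu^2\le\Delta^2\sigma^2$, valid for all $\ell$, says that $K(u,v)-h(u)h(v)$ is a nonnegative definite kernel. By Kolmogorov's existence theorem it is the covariance of a centred Gaussian process $W$. By (A.2), $S_kh+W$ has the finite-dimensional distributions of $P_k$, and these determine a distribution on the product $\sigma$-field. The rest of the proof of Theorem 2.1(d) applies unchanged. □

### A.2 Details of (F1) and (F2)

For (F1), the distributions of the projections determine the joint characteristic function of any finite set of scores $\langle X,\phi_j\rangle$. They therefore determine the distribution of the whole sequence of scores, and hence that of $X=\sum_j\langle X,\phi_j\rangle\phi_j$.

For (F2), the spectral theorem gives an orthonormal basis of eigenfunctions $\chi_j$ of the operator, with eigenvalues $\lambda_j\ge0$ satisfying $\sum_j\lambda_j<\infty$. Let $N_1,N_2,\ldots$ be independent and standard normal. The sum $\sum_j\lambda_jN_j^2$ has finite mean, so $W=\sum_j\lambda_j^{1/2}N_j\chi_j$ converges in $L_2$ almost surely. Each $\langle W,\psi\rangle$ is a limit of centred normal variables, and is $\mathrm N(0,\sum_j\lambda_j\langle\chi_j,\psi\rangle^2)$, as required.

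## References

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

Baíllo, A., Cuevas, A. and Cuesta-Albertos, J.A. (2011). Supervised classification for a family of Gaussian functional models. *Scand. J. Statist.* **38**, 480–498.

Berrendero, J.R., Cuevas, A. and Torrecilla, J.L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *J. Amer. Statist. Assoc.* **113**, 1210–1218.

Biau, G., Bunea, F. and Wegkamp, M.H. (2005). Functional classification in Hilbert spaces. *IEEE Trans. Inform. Theory* **51**, 2163–2172.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* **24**, 265–272.

Bogachev, V.I. (1998). *Gaussian Measures*. American Mathematical Society, Providence.

Cuesta-Albertos, J.A. and Dutta, S. (2016). On perfect classification for Gaussian processes. arXiv:1602.04941.

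Dai, X., Müller, H.-G. and Yao, F. (2017). Optimal Bayes classifiers for functional data and density ratios. *Biometrika* **104**, 545–560.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *J. R. Statist. Soc.* Ser. B **74**, 267–286.

Hansen, O.H. and Torgersen, E.N. (1974). Comparison of linear normal experiments. *Ann. Statist.* **2**, 367–373.

Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. Math.* **49**, 214–224.

Kraus, D. and Stefanucci, M. (2019). Classification of functional fragments by regularized linear classifiers with domain selection. *Biometrika* **106**, 161–180.

Parzen, E. (1961). An approach to time series analysis. *Ann. Math. Statist.* **32**, 951–989.

Rao, C.R. and Varadarajan, V.S. (1963). Discrimination of Gaussian processes. *Sankhyā* Ser. A **25**, 303–330.

Vidal, M. (2026). An operator-theoretic characterization of Gaussian measure singularity under mean shifts. arXiv:2608.30733.
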